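# On the Realisability of Postulates for Iterated Belief Revision with Dynamic Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated belief revision is studied by proposing postulates for the change of beliefs and of the scope, the set of inputs an agent would accept. We ask which sets of universally quantified postulates are *realisable*, that is, satisfied on arbitrarily large finite signatures by operators for which every consistent belief set occurs. Most published postulates look at most two revisions ahead. For these we show that the Darwiche–Pearl postulates have exactly 672 maximal realisable extensions, each given by an explicit mixture of natural, restrained and lexicographic revision. For credibility-limited revision, where the scope may change, we compute from any finite set of two-step postulates a finite description of all plausibility orders that can occur, over all signatures at once. Hence realisability is decidable. It becomes undecidable for two-step postulates over dynamic-limited revision operators, and for three-step postulates even over Darwiche–Pearl operators.

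## 1 Introduction

Darwiche and Pearl (1997) extended AGM revision (Alchourrón, Gärdenfors and Makinson 1985) by four postulates for iteration. These leave much of the posterior state open, and many further postulates have been proposed. Non-prioritised revision adds another dimension, since the set of acceptable inputs can itself change. Booth et al. (2012) gave postulates for this change in credibility-limited revision. Sauerwald, Kern-Isberner and Beierle (2021) call the set the *scope*. They introduce the wider class of dynamic-limited revision operators, study a range of postulates one by one, and suggest further research on postulates for scope dynamics.

The first question about any list of postulates is whether an agent can obey it. This is harder than finding one admissible posterior, because the posterior must obey the postulates again, and so on forever. Inspecting small signatures does not settle the question either.

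**Example 1.** A credibility-limited agent ranks at most 100 worlds and accepts exactly the inputs that are true in one of them. We make two demands. A consistent input that is rejected must be accepted if it is repeated. And if two incompatible inputs would both be rejected, then anything in the scope must remain there after at least one of them.

With six atoms the agent complies by ranking all worlds. With eight it cannot. Take a state that ranks as many worlds as possible. Offering an unranked world brings it in and so expels a ranked one, and different worlds must expel different ones. Hence there are at most 200 worlds.

In this paper we treat a whole language of postulates at once. A *$d$-step postulate* is a universally quantified statement about what is believed after at most $d$ revisions. A set of postulates is *realisable* if, on arbitrarily large finite signatures, it is satisfied by an operator for which every consistent belief set occurs. Our contributions are:

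- A set of two-step postulates is realisable by Darwiche–Pearl operators if and only if one of 672 explicit operators satisfies it. None of the 672 can be omitted (Theorem 9).
- For credibility-limited operators, the plausibility orders compatible with a finite set of two-step postulates have a computable finite description, and realisability is decidable. No order-preservation postulate is assumed (Theorem 11 and Corollary 12).
- Realisability of finite sets is undecidable for two-step postulates over dynamic-limited operators (Theorem 13), and for three-step postulates over Darwiche–Pearl operators (Theorem 14).

The closest earlier result is due to Chandler and Booth (2019). They show that neutrality and two independence conditions single out natural, restrained and lexicographic revision. Schwind, Konieczny and Pino Pérez (2023) also reach a small family of operators from specific postulates. Theorem 9 assumes neither neutrality nor independence, and it covers every set of two-step postulates. It is an analogue of Makinson's (1971) theorem on maximal modal logics, which Rosella and Weiss (2026) carried over to families of conditional logics.

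Turán and Yaggie (2014) formalised the notion of a postulate for non-iterated revision. Other work checks a given change against given postulates (Sauerwald and Haldimann 2019), asks whether operators exist on a given space of states (Sauerwald and Thimm 2024), or simulates Turing machines by individual operators (Sauerwald and Beierle 2022). We know of no earlier decidability or undecidability result for the problem studied here.

Our use of homogeneous substructures goes back to Ramsey (1930) and is close to the canonical functions of Bodirsky, Pinsker and Tsankov (2013). The undecidability proofs force a tiling by universal conditions, as Braunfeld (2019) does for graphs.

Sections 2 and 3 fix the operators and the postulates. Section 4 presents the main tool, and Sections 5 to 7 contain the results. Section 8 concludes. All proofs are in the supplementary material.

## 2 Formal Background

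**Worlds and Inputs.** Let $\Omega$ be a finite non-empty set of worlds. We identify a formula with its set of models, so equivalent inputs have the same effect. We write $\bar A$ for $\Omega\setminus A$. All finite sizes of $\Omega$ are allowed. The results also hold if only powers of two are.

**Operators and Scope.** An *operator on $\Omega$* consists of a non-empty set $\mathcal E$ of states, a set $\mathrm{Mod}(\Psi)\subseteq\Omega$ for each state $\Psi$, and a function $\circ:\mathcal E\times2^\Omega\to\mathcal E$. States may carry any further information. We put
$$\mathrm{Bel}(\Psi)=\{C\mid \mathrm{Mod}(\Psi)\subseteq C\},\qquad \mathrm{Scp}(\Psi)=\{A\mid A\in\mathrm{Bel}(\Psi\circ A)\}.$$
Following Sauerwald et al. (2021), the operator is *unbiased* if every non-empty subset of $\Omega$ is $\mathrm{Mod}(\Psi)$ for some $\Psi$.

**Classes of Operators.** We use the semantic descriptions of three nested classes.

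**Definition 1.** An operator is *dynamic-limited* (DL) if every state $\Psi$ has a total preorder $\preceq_\Psi$ on a non-empty domain $S_\Psi\subseteq\Omega$ such that
$$\mathrm{Mod}(\Psi\circ A)=\begin{cases}\min(A\cap S_\Psi,\preceq_\Psi)&\text{if }A\cap S_\Psi\neq\emptyset,\\ \mathrm{Mod}(\Psi)&\text{otherwise,}\end{cases}\tag{1}$$
and $\mathrm{Mod}(\Psi)\cap S_\Psi$ is empty or equals $\min(S_\Psi,\preceq_\Psi)$ (*faithfulness*).

It is *credibility-limited* (CL) if moreover $\mathrm{Mod}(\Psi)=\min(S_\Psi,\preceq_\Psi)$ for all $\Psi$.

It is a *Darwiche–Pearl* (DP) operator if, in addition, always $S_\Psi=\Omega$ and:

- (CR8) $\preceq_\Psi$ and $\preceq_{\Psi\circ A}$ agree on $A$;
- (CR9) $\preceq_\Psi$ and $\preceq_{\Psi\circ A}$ agree on $\bar A$;
- (CR10) if $x\in A$, $y\notin A$ and $x\prec_\Psi y$, then $x\prec_{\Psi\circ A}y$;
- (CR11) if $x\in A$, $y\notin A$ and $x\preceq_\Psi y$, then $x\preceq_{\Psi\circ A}y$.

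Thus DP operators are the AGM operators that satisfy the Darwiche–Pearl postulates on consistent inputs, with the convention that an inconsistent input leaves the preorder unchanged.

## 3 Postulates and Realisability

A *term* is a Boolean combination of variables and the constants $\emptyset$ and $\Omega$.

**Definition 2.** A *$d$-step postulate* is a Boolean combination of statements
$$t=\emptyset\qquad\text{and}\qquad t\in\mathrm{Bel}(\Psi\circ s_1\circ\dots\circ s_j),\quad 0\le j\le d,$$
where $t,s_1,\dots,s_j$ are terms. An operator *satisfies* it if it is true for all states $\Psi$ and all values of the variables.

An equality or inclusion of belief sets or scopes in a conclusion is expressed with a fresh variable. For instance, (DP1) for consistent inputs reads:

> if $\emptyset\ne B\subseteq A$, then $C\in\mathrm{Bel}(\Psi\circ A\circ B)$ iff $C\in\mathrm{Bel}(\Psi\circ B)$.

All sixteen iteration principles in Section 3 of Sauerwald et al. (2021), from (DP1) to (COM), are two-step postulates. So are the demands of Example 1, postulate (P) of Booth and Meyer (2006), and postulates ($\beta$1) and ($\beta$2) of Booth and Chandler (2018), which compare different first inputs.

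The language has limits. It does not provide hypotheses that quantify over all formulas, such as the equality of two belief sets. It cannot speak about the vocabulary of an input or about two unrelated states.

**Definition 3.** A set $\Gamma$ of postulates is *realisable* in a class of operators if the class contains unbiased operators satisfying $\Gamma$ on arbitrarily large sets $\Omega$.

Operators for different $\Omega$ need not be related in any way. Unbiasedness excludes trivial solutions, such as an agent with a single state.

## 4 Quotients and Stretching

In a CL operator, a two-step postulate sees only a finite part of each state.

**Definition 4.** A *profile* on a finite set $W$ is a non-empty sequence $p=(L_1,\dots,L_m)$ of disjoint non-empty subsets of $W$, its *levels*. The remaining worlds are *outside*. A *plan* $\pi$ on $W$ consists of a profile $p$, the *prior*, and a *posterior* profile $p_A$ for each $A\subseteq W$, whose first level is the set prescribed by (1).

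Each state of a CL operator has a profile and a plan. Two-step postulates can be evaluated in plans, and the operator satisfies one exactly if all its plans do.

The *rank* $r(B)$ is the index of the first level that meets $B$, or $\infty$ if there is none. We write $B\sqsubseteq C$ for $r(B)\le r(C)$, with strict part $\sqsubset$ and symmetric part $\simeq$. The corresponding relation of $p_A$ is $\sqsubseteq_A$. In a CL operator,
$$C\in\mathrm{Bel}(\Psi)\iff C\sqsubset\bar C,\tag{2}$$
$$C\in\mathrm{Bel}(\Psi\circ A)\iff A\cap C\sqsubset A\setminus C,\ \text{ or }\ (A\simeq\emptyset\text{ and }C\sqsubset\bar C),\tag{3}$$
$$B\sqsubseteq C\iff C\notin\mathrm{Scp}(\Psi)\ \text{ or }\ \bar B\notin\mathrm{Bel}(\Psi\circ(B\cup C)).\tag{4}$$
So two-step postulates can equally be written with $\sqsubseteq$ and $\sqsubseteq_A$.

For a map $f:W\to Y$, define the profile $f_*p$ on $Y$ by letting $B\sqsubseteq C$ hold iff $f^{-1}B\sqsubseteq f^{-1}C$ in $p$. The plan $f_*\pi$ has prior $f_*p$ and, for input $A$, posterior $f_*(p_{f^{-1}A})$. If $f$ is onto, we speak of *quotients*. Marginalisation to a subsignature (Kern-Isberner and Brewka 2017) is a special case.

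**Lemma 5.** *Let $\Gamma$ be a set of two-step postulates with at most $k$ variables each. If a plan satisfies $\Gamma$, then so do its quotients. If all its quotients with at most $2^k$ worlds satisfy $\Gamma$, then so does the plan.*

Thus it is easy to pass to fewer worlds. To pass to more worlds, we describe families of profiles.

**Definition 6.** A *shape* is an expression $\sigma=(o;(h_1,w_1),\dots,(h_m,w_m))$ with $m\geq1$, $o\in\{0,1,\dots,\infty\}$, $h_j\in\{1,\infty\}$ and $w_j\in\{1,2,\dots,\infty\}$. For $N\ge1$, replace each $\infty$ by $N$. The profile $\sigma[N]$ then has $h_1$ levels of size $w_1$, followed by $h_2$ levels of size $w_2$, and so on, and $o$ outside worlds. We write ${\downarrow}\sigma$ for the class of all quotients of the profiles $\sigma[N]$.

**Proposition 7 (Stretching).** *From a shape $\sigma$ and a number $\ell$ one can compute $N$ with the following property. For every plan $\pi$ with prior $\sigma[N]$ and every $M$, there is a plan with prior $\sigma[M]$ whose quotients with at most $\ell$ worlds are all quotients of $\pi$.*

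## 5 Completing the Darwiche–Pearl Postulates

We define a finite family of DP operators. Their states are all total preorders on $\Omega$. Fix an enumeration of $\Omega$, and call the earliest world of the first level the *favourite* of the state.

The inputs $\emptyset$ and $\Omega$ change nothing. For any other input $A$, each world $y\notin A$ receives a *mode* $\mathsf N$, $\mathsf R$ or $\mathsf L$. The posterior orders the worlds lexicographically by these keys, where $r(w)$ abbreviates $r(\{w\})$:

| World $w$ | Key |
|---|---|
| most plausible in $A$ | $(0,0,0)$ |
| any other world of $A$, or mode $\mathsf N$ | $(1,r(w),0)$ |
| mode $\mathsf R$ | $(1,r(w),1)$ |
| mode $\mathsf L$ | $(2,r(w),0)$ |

The mode depends on the *situation* of $A$ and the *zone* of $y$:

| Situation | Zones, in order | Admissible words |
|---|---|---|
| $A\sqsubset\bar A$ | $r(y)=r(\bar A)$; $r(y)>r(\bar A)$ | NN, NR, NL, RN, RR, RL, LL |
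| $\bar A\sqsubset A$ | $r(y)=1$; $1<r(y)<r(A)$; $r(y)=r(A)$; $r(y)>r(A)$ | RRRN, RRRR, RRRL, RRLL, RLLL, LLLL |
| $A\simeq\bar A$, favourite in $A$ | $r(y)=1$; $r(y)>1$ | RN, RR, RL, LL |
| $A\simeq\bar A$, favourite in $\bar A$ | $r(y)=1$; $r(y)>1$ | RN, RR, RL, LL |

A word lists the modes of the zones. The admissible words are those in which $\mathsf L$ is followed only by $\mathsf L$, and $\mathsf N$ occurs only in zones with $r(y)>r(A)$.

**Definition 8.** A *canonical operator* is given by one admissible word for each situation. It *satisfies* a postulate if it does so on every $\Omega$.

There are $7\cdot6\cdot4\cdot4=672$ canonical operators, and all are unbiased DP operators. They include:

- natural revision (Boutilier 1996), given by (NN, RRRN, RN, RN);
- restrained revision (Booth and Meyer 2006), which uses only $\mathsf R$;
- lexicographic revision (Nayak, Pagnucco and Peppas 2003), which uses only $\mathsf L$.

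**Theorem 9.**

*(a) A finite or infinite set of two-step postulates is realisable by DP operators if and only if some canonical operator satisfies it.*

*(b) Each canonical operator satisfies a two-step postulate that all the others violate.*

*Hence there are exactly 672 maximal sets of two-step postulates realisable by DP operators.*

The operators realising a set in (a) may use numerical ranks or their whole history. The theorem says that two-step postulates never make this necessary.

**Example 2.** One might ask for a revision that is neither minimal nor radical. Fix $k$, and suppose that
$$A,\bar A\ \sqsubset\ Y_1\sqsubset X_1\sqsubset\dots\sqsubset Y_k\sqsubset X_k$$
for non-empty $X_i\subseteq A$ and $Y_i\subseteq\bar A$. Demand that some, but not all, of the relations $X_j\sqsubset_AY_i$ with $i\le j$ hold. All $Y_i$ lie in the last zone, so a canonical operator makes all of these relations true or all false. The demand is therefore not realisable by DP operators, however large $k$ is.

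**Corollary 10.**

*(a) Realisability of finite sets of two-step postulates by DP operators is coNP-complete.*

*(b) Suppose that within each postulate all sequences of two revisions begin with the same term. Then the 168 canonical operators that ignore the favourite suffice in Theorem 9(a).*

## 6 Scope Dynamics and Credibility-Limited Revision

An unbiased DP operator reaches every total preorder. For CL operators the postulates also determine which profiles can occur, since a profile may be excluded by a conflict that appears only after many revisions. Call a profile *viable* for $\Gamma$ if it belongs to a state of some CL operator, unbiased or not, that satisfies $\Gamma$.

**Theorem 11.** *From a finite set $\Gamma$ of two-step postulates one can compute a finite set $\mathfrak S$ of shapes such that the viable profiles, on all finite sets of worlds, are exactly the members of $\bigcup_{\sigma\in\mathfrak S}{\downarrow}\sigma$.*

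**Corollary 12.** *For finite sets $\Gamma$ of two-step postulates, the following are decidable:*

*(a) whether $\Gamma$ is realisable by CL operators;*

*(b) whether CL operators, not necessarily unbiased, satisfy $\Gamma$ on arbitrarily large $\Omega$;*

*(c) given $k$, whether this is possible with $|S_\Psi|\le k$ for all states.*

Part (c) concerns one of the motives that Sauerwald et al. (2021) give for limiting the domain, namely the cost of storing a preorder on all worlds.

## 7 Dynamic-Limited Revision and Longer Iterations

Dynamic-limited operators differ from CL operators by allowing believed worlds outside the domain. With this freedom, merging worlds can lead out of the class.

**Example 3.** Let $S_\Psi=\{u,v,w\}$ with $u\prec v\prec w$, and let $\mathrm{Mod}(\Psi)=\{z\}$ for a fourth world $z$. This is faithful. After $z$ is merged with $v$, the believed world lies in the middle of the domain, which faithfulness forbids.

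Postulates can exploit this effect to recognise inputs that have exactly one model.

**Theorem 13.** *Realisability of finite sets of two-step postulates by DL operators is undecidable.*

A third revision step also leads to undecidability, even when the scope never changes.

**Theorem 14.** *Realisability of finite sets of three-step postulates by DP operators is undecidable. The same holds for CL operators.*

Both theorems remain true if unbiasedness is dropped from Definition 3.

## 8 Summary and Future Work

For the postulates of Definition 2, the realisability problem behaves as follows.

| Operators | Two steps | Three steps |
|---|---|---|
| Darwiche–Pearl | 672 maximal sets; coNP-complete | undecidable |
| credibility-limited | decidable | undecidable |
| dynamic-limited | undecidable | undecidable |

The algorithm behind Theorem 11 is not practical, and we have not determined the complexity of the problem it solves. We also leave open whether one can decide if *some* bound $k$ exists in Corollary 12(c). The inherence-limited operators of Sauerwald et al. (2021) are a natural next class to examine, as are postulates that combine revision and contraction.

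## Supplementary Material: Proofs

### A. Plans and Quotients

A relation $\sqsubseteq$ on $2^W$ comes from a profile if and only if it is a total preorder, $W\sqsubset\emptyset$, and $B\sqsubseteq C$ implies $B\cup C\simeq B$. Indeed, these conditions make $\emptyset$ a greatest element and make every non-empty set equivalent to its least singleton. The levels are the classes of singletons strictly below $\emptyset$.

A family of profiles is a plan if and only if, for all $A$ and $C$, the statement $C\sqsubset_A\bar C$ is equivalent to the right side of (3). We call all these conditions the *plan axioms*. Each instance involves Boolean combinations of at most four sets. Since $f^{-1}$ is a Boolean homomorphism, $f_*\pi$ is a plan for every map $f$. Also $(g\circ f)_*=g_*f_*$.

**Proof of Lemma 5.** If $f$ is onto, then $f^{-1}$ also preserves non-emptiness. By (2) and (3), a postulate has the same truth value in $f_*\pi$ at values $B_1,\dots,B_k$ as in $\pi$ at their preimages. This gives the first claim. For the second, any $k$ subsets of $W$ are preimages under the map that sends a world to its vector of memberships, and the range of this map has at most $2^k$ elements. ∎

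### B. Canonisation and Stretching

Write $[N]=\{1,\dots,N\}$ and view words as maps on $[N]$. The *reduct* $\mathrm{red}(u)$ of a word keeps only the first occurrence of each letter. A map $e:[N]\to[M]$ is *rigid* if $\mathrm{red}(e)=12\cdots M$. Rigid maps compose, and $\mathrm{red}(u\circ e)=\mathrm{red}(u)$ for rigid $e$. We use the following theorem.

> **Graham and Rothschild (1971).** For all $k\le M$ and $\rho$ there is $N$ such that, for every colouring of the rigid maps $[N]\to[k]$ with $\rho$ colours, some rigid $e:[N]\to[M]$ gives $c\circ e$ the same colour for all rigid $c:[M]\to[k]$.

We need its product form.

> **(R)** Given finite alphabets $Y_1,\dots,Y_s$ and numbers $M,\rho$, the following holds for all large $N$. For every colouring $\chi$ of $Y_1^N\times\dots\times Y_s^N$ with $\rho$ colours there are rigid $e_i:[N]\to[M]$ such that $\chi(u_1\circ e_1,\dots,u_s\circ e_s)$ depends only on the reducts of the $u_i$.

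A word with reduct $v$ is $v\circ c$ for a rigid $c$. So for $s=1$, apply the theorem successively for each of the finitely many $v$. If some $N$ works, then every larger one does, by composing with a rigid map.

By using tuples as colours, we may let $\chi$ depend on a *parameter* from a finite set whose size is known in advance. For $s>1$, choose $N'$ for the first $s-1$ coordinates, with $\mathrm{red}(u_s)$ as parameter. Shorten these coordinates to length $N'$ by arbitrary rigid maps. Treat the last coordinate with the others as parameter, and then treat the others. This proves (R).

**Types.** Fix a shape $\sigma$ and a finite set $X$. Arrange each level of $\sigma[M]$ as a row, and the outside worlds as one more row. A row is *wide* if its length stems from $\infty$. The rows belonging to $(h_j,w_j)$ form a *segment*, which is *tall* if $h_j=\infty$.

A map $c$ from the worlds of $\sigma[M]$ to $X$ writes a word on each row. Replace the word on each wide row by its reduct, and call all resulting words *reduced rows*. Then view each tall segment as a word whose letters are its reduced rows, and replace this word by its reduct. The result is the *type* $\mathrm{tp}(c)$.

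The type determines the range of $c$ and the profile $c_*\sigma[M]$, because only repetitions have been deleted. Together with $g:X\to X$ it determines $\mathrm{tp}(g\circ c)$, because $\mathrm{red}(h\circ u)=\mathrm{red}(h\circ\mathrm{red}(u))$ for every map $h$ on letters.

Let $M_0$ be at least $|X|$ and at least the number of possible reduced rows of each segment. Every type, whatever $M$ it comes from, occurs on $\sigma[M_0]$: pad by repeating last letters and last rows.

**Lemma 15.** *From $\sigma$ and $X$ one can compute $N$ such that for every plan $\pi$ with prior $\sigma[N]$ there is a map $\tau$ from types to plans on $X$ with these properties:*

*(i) for each type $t$, $\tau(t)=c_*\pi$ for some $c$ of type $t$;*

*(ii) $\tau(\mathrm{tp}(g\circ d))=g_*\tau(\mathrm{tp}(d))$ for all $M$, all $d:\sigma[M]\to X$ and all $g:X\to X$.*

**Proof.** We colour each $c:\sigma[N]\to X$ by the plan $c_*\pi$. The number of colours depends only on $X$. We choose two numbers by (R), both for target length $M_0$.

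First choose $H$. There is one coordinate for each tall segment, whose alphabet is the set of its possible reduced rows. All other reduced rows form the parameter.

Then choose $N\ge H$. Consider the array in which each tall segment has $H$ rows. There is one coordinate, with alphabet $X$, for each wide row of this array. The words on the other rows form the parameter.

Given $\pi$, merge the $N$ rows of each tall segment into $H$ rows along any rigid map, position by position. By the choice of $N$, there are rigid maps shortening the wide rows to length $M_0$ after which the colour depends only on the list of reduced rows. By the choice of $H$, there are rigid maps shortening the tall segments to $M_0$ rows after which it depends only on the type.

The composite is a map $e:\sigma[N]\to\sigma[M_0]$ such that $\mathrm{tp}(c\circ e)=\mathrm{tp}(c)$ for all $c:\sigma[M_0]\to X$, and $(c\circ e)_*\pi$ depends only on $\mathrm{tp}(c)$. For a given $N$ one can check whether every $\pi$ has such an $e$, so a suitable $N$ can be found by search.

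Put $\tau(\mathrm{tp}(c))=(c\circ e)_*\pi$. Then (i) holds. For (ii), choose $c$ on $\sigma[M_0]$ with the type of $d$. Both sides equal $(g\circ c\circ e)_*\pi$. ∎

**Proof of Proposition 7.** Apply Lemma 15 with $|X|=\max(\ell,16)$. Let $W$ be the set of worlds of $\sigma[M]$. For $d:W\to X$ put $\pi_d=\tau(\mathrm{tp}(d))$. Its prior is $d_*\sigma[M]$, and $g_*\pi_d=\pi_{g\circ d}$.

We define $\pi'$ with prior $\sigma[M]$. Given $A,B,C\subseteq W$, write them as preimages of $A',B',C'\subseteq X$ under some $d$. Declare $B\sqsubseteq_AC$ iff $B'\sqsubseteq_{A'}C'$ in $\pi_d$.

This does not depend on the choices. Regard $\{0,1\}^3$ as a fixed subset of $X$, and let $g$ be the membership map of $(A',B',C')$. Then $g\circ d$ is the membership map of $(A,B,C)$, and the comparison is that of the three coordinate sets in $\pi_{g\circ d}$.

Any four subsets of $W$ are preimages under a single $d$. So each instance of a plan axiom holds in $\pi'$ because it holds in some $\pi_d$. Thus $\pi'$ is a plan, and $d_*\pi'=\pi_d$ for all $d$.

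Finally let $d$ have range $Y\subseteq X$. By (i), $d_*\pi'=c_*\pi$ for some $c$ of the same type, and hence with the same range. Applying a retraction $X\to Y$ shows that the quotient of $\pi'$ on $Y$ is a quotient of $\pi$. ∎

### C. Darwiche–Pearl Operators

A *DP plan* is a plan without outside worlds in any of its profiles that obeys (CR8)–(CR11). These conditions can be stated for subsets of $A$ and $\bar A$ in place of worlds. So they are two-step postulates and are preserved by quotients.

For a canonical operator $\kappa$, a *$\kappa$-plan* is the plan that $\kappa$ assigns to a total preorder with a chosen favourite in its first level. Up to renaming worlds, every $\kappa$-plan occurs in $\kappa$. The definition gives the following observation.

> **(∗)** If a set of worlds contains the favourite and a most plausible world of each of $A$ and $\bar A$, then restriction to this set commutes with $\kappa$-revision by $A$.

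Indeed, the situation, the zones and the comparisons of keys are unchanged.

It follows that *quotients of $\kappa$-plans are $\kappa$-plans*. Given $f$, choose a most plausible world in each fibre, taking the favourite in its own fibre. Then $f_*p$ is the restriction of $p$ to the chosen worlds. If $A$ is a union of fibres, then $f_*p_A$ is the restriction of $p_A$, by (CR8) and (CR9). Now apply (∗).

**Proof of Theorem 9(a).** Canonical operators are unbiased DP operators, which gives one direction. Conversely, let $\Gamma$ be realisable. We may assume that $\Gamma$ is finite: if each canonical operator violates some member, at most 672 members witness this. Let $k$ bound the number of variables. Apply Lemma 15 with $\sigma=(0;(\infty,\infty))$ and $|X|=\max(2^k,6)$.

*Step 1: a plan with prior $\sigma[N]$.* Take an unbiased DP operator satisfying $\Gamma$ on at least $N^2$ worlds. It has a state with the single level $\Omega$. For any partition $L_1,\dots,L_m$ of $\Omega$, revise this state by $L_1\cup\dots\cup L_{m-1}$, then by $L_1\cup\dots\cup L_{m-2}$, and so on. By (1) and (CR9), the final profile is $(L_1,\dots,L_m)$. So every total preorder occurs. Taking a quotient, we obtain a DP plan $\pi$ with prior $\sigma[N]$ that satisfies $\Gamma$. Let $\tau$ be as in Lemma 15.

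*Step 2: plans for ordered preorders.* Let $p$ be a total preorder on $Y\subseteq X$, and let $<$ be a linear order extending its strict part $\prec$. Let the word $u_i$ list the $i$-th level in the order $<$. The sequence of rows
$$t(p,<)=(u_1,\ u_1u_2,\ \dots,\ u_1u_2\cdots u_m)$$
is a type with range $Y$ that induces $p$. Retracting $\tau(t(p,<))$ to $Y$ gives a quotient $\pi(p,<)$ of $\pi$ with prior $p$. It is a DP plan and satisfies $\Gamma$.

Let $f$ map $Y$ onto $Z\subseteq X$, and let $<_f$ order $Z$ by first preimages. Applying $f$ to the rows of $t(p,<)$ and deleting repetitions gives $t(f_*p,<_f)$. So Lemma 15(ii) yields
$$f_*\pi(p,<)=\pi(f_*p,<_f).\tag{5}$$

*Step 3: locality.* Let $\emptyset\ne A\ne Y$, and let $a$ and $b$ be the $<$-first worlds of $A$ and $\bar A$. For $x\in A$ and $y\notin A$, call their comparison in the posterior $p_A$ the *outcome* of $(x,y)$. By (CR8) and (CR9), the outcomes determine $p_A$.

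Let $f$ fix $Z=\{a,b,x,y\}$, and send the rest of $A$ to $a$ and the rest of $\bar A$ to $b$. Then $f_*p$ and $<_f$ are the restrictions of $p$ and $<$ to $Z$. By (CR8) and (CR9), $f_*p_A$ is the restriction of $p_A$. Applying (5) to $f$ and to bijections, we see that the outcome depends only on the isomorphism type of $(Z,A,p,<,x,y)$.

Now add to $Z$ a new world $x'\in A$ at the $<$-end of the level of $x$. Then add a new world $y'\notin A$ at the end of the level of $y$. By (CR8) and (CR9), $(x',y')$ has the same outcome as $(x,y)$. Restricting to $\{a,b,x',y'\}$ shows that *the outcome depends only on the $p$-comparisons among $a,b,x,y$ and on whether $a<b$.*

*Step 4: classification.* Take the $<$-first world as favourite, and fix a situation and a zone for $y$. If $x$ is tied with $a$, or if $x\prec y$, then $x$ ends strictly ahead of $y$, by (1) or (CR10). Two cases with $a\prec x$ remain:

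- the *trailing* case, $y\prec x$;
- the *tied* case, in which $x$ and $y$ share a level. It occurs only in zones with $r(y)>r(A)$.

In each case the situation and the zone determine all the data of Step 3. So each case has a fixed outcome. The configurations used below have at most six worlds and therefore fit into $X$.

The trailing outcome is not a tie. Otherwise two trailing worlds $x\prec x'$ would both be tied with $y$, against (CR8).

Suppose trailing worlds end ahead of $y$. Then every $x\in A$ does, as one sees by adding a world of $A$ behind $x$ and $y$ and using (CR8). This is mode $\mathsf L$. By (CR9), every later zone then has mode $\mathsf L$ too.

Suppose trailing worlds stay behind $y$. In the tied case, (CR11) leaves two outcomes: a tie, which is mode $\mathsf N$, or $x$ strictly ahead, which is mode $\mathsf R$. A zone without a tied case has mode $\mathsf R$.

So each situation has an admissible word. The inputs $\emptyset$ and $Y$ change nothing, by (CR8) and (CR9). Hence there is one canonical operator $\kappa$ such that every $\pi(p,<)$ is the $\kappa$-plan for $p$ and the $<$-first world. All $\kappa$-plans with at most $2^k$ worlds arise in this way, and so they satisfy $\Gamma$. Since quotients of $\kappa$-plans are $\kappa$-plans, Lemma 5 shows that $\kappa$ satisfies $\Gamma$. ∎

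**Proof of Theorem 9(b).** Let $q$ have five levels $L_1,\dots,L_5$ of three worlds each, and fix $z_i\in L_i$. Consider the inputs
$$L_1\cup\{z_2,\dots,z_5\},\qquad\{z_3,z_4,z_5\},\qquad\{z,z_2,\dots,z_5\}\ \text{ for }z\in L_1.$$
For each of them, every zone contains a world $y$ from the first four levels. Its mode is $\mathsf L$ iff $z_5$ overtakes it, and $\mathsf N$ iff it remains tied with a world of the input. So the posterior reveals the word used.

The first two inputs reveal the words of the first two situations. Of the last three inputs, one uses the third word and two use the fourth, which determines both words. Thus different canonical operators have no plan with prior $q$ in common, whatever the favourites.

Let $\varphi_\kappa$ have one variable for each world of $q$. It states that if the variables partition $\Omega$ into non-empty sets and the resulting quotient of the prior is $q$, then the quotient of the plan is a $\kappa$-plan. By (4) this is a two-step postulate. It is satisfied by $\kappa$. Every other canonical operator violates it as soon as there are fifteen worlds.

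The sets of all two-step postulates satisfied by the 672 operators are therefore realisable and pairwise incomparable. By (a), every realisable set is contained in one of them. ∎

**Proof of Corollary 10.** (a) By (2) and (3), rewrite each postulate in polynomial time using emptiness tests and comparisons of terms. Suppose that $\kappa$ violates it. Keep the favourite. For all terms $s,t$ that occur, including $\Omega$, keep a most plausible world of $t\cap s$ and of $t\setminus s$ whenever these sets are non-empty. Delete all other worlds.

By (∗), (CR8) and (CR9), all tests and comparisons retain their truth values. So there is a counterexample of polynomial size. By Theorem 9(a), 672 such counterexamples certify non-realisability. For hardness, the postulate $t=\emptyset$ is realisable iff $t$ is an unsatisfiable propositional formula.

(b) Let $\kappa$ satisfy $\Gamma$, and obtain $\kappa'$ by replacing its fourth word with its third. An instance of a postulate involves the prior and a single posterior $p_A$. Choose the favourite in $A$ if $A$ meets the first level. Then $\kappa$ and $\kappa'$ give the same $p_A$. So $\kappa'$ satisfies $\Gamma$, and there are $7\cdot6\cdot4=168$ such operators. ∎

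### D. Credibility-Limited Operators

Encode a profile with $o$ outside worlds by
$$\big(o,\ |L_1|,\ (|L_2|,\dots,|L_m|)\big)\in\mathbb N\times\mathbb N_+\times\mathbb N_+^*.$$
Order codes componentwise. Here one sequence is below another if it is termwise at most some subsequence of the other.

Then $p$ is a quotient of $q$ iff its code is below that of $q$. Indeed, the levels of a quotient lie in the images of distinct levels of $q$, in order and beginning with the first, and outside worlds have only outside preimages. Conversely, embed $p$ in $q$ and send all other worlds to a world in the first level of $p$.

We use the following facts (Higman 1952; Goubault-Larrecq et al. 2019, Sections 2–4).

- The codes are well-quasi-ordered, and every downward closed set is a finite union of ideals.
- The ideals are the sets $I_0\times I_1\times(J_2\cdots J_m)$. Here $I_0,I_1$ are non-empty initial segments, and each $J_j$ is $I\cup\{\varepsilon\}$ or $I^*$ for a non-empty initial segment $I$ of $\mathbb N_+$.
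- From a finite union of ideals one can compute the finitely many minimal elements of its complement.

By the second fact, the ideals are exactly the classes ${\downarrow}\sigma$.

**Proof of Theorem 11.** Call a class $D$ of profiles *closed* if each member is the prior of a plan that satisfies $\Gamma$ and has all its posteriors in $D$. The profiles of a CL operator satisfying $\Gamma$ form a closed set. Conversely, take a non-empty closed set on $W$ and choose such a plan for each member. This defines a CL operator satisfying $\Gamma$ whose states are the members.

So the viable profiles on $W$ form the greatest closed set on $W$. As there are finitely many plans on $W$, viability of a single profile is decidable. By Lemma 5, the image of a closed set under a surjection is closed. Hence the class $V$ of all viable profiles is preserved by quotients, and it is a finite union of classes ${\downarrow}\sigma$.

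To find this union, enumerate all finite sets $\mathfrak S$ of shapes. For each, let $D=\bigcup_{\sigma\in\mathfrak S}{\downarrow}\sigma$ and compute the set $F$ of minimal profiles not in $D$. Let $k$ bound the number of variables in $\Gamma$. Let $\ell$ be at least $2^k$ and at least twice the number of worlds of each member of $F$. Perform two finite tests:

1. No member of $F$ is viable.
2. For each $\sigma\in\mathfrak S$, with $N$ from Proposition 7, some plan $\pi$ with prior $\sigma[N]$ satisfies $\Gamma$ and has all its posteriors in $D$.

Both tests succeed if $D=V$, so the search stops. Suppose that they succeed. The first gives $V\subseteq D$. For the converse, we show that $D$ is closed.

Fix $\sigma\in\mathfrak S$ and $M$, and stretch $\pi$ to a plan $\pi'$ with prior $\sigma[M]$. By Lemma 5, $\pi'$ satisfies $\Gamma$. Suppose that a posterior $p'_A$ of $\pi'$ is not in $D$. Then $f_*p'_A\in F$ for some surjection $f$. Let $g$ record both $f(w)$ and whether $w\in A$, and view $g$ as a map onto its range. This range has at most $\ell$ elements, so $g_*\pi'$ is a quotient of $\pi$, and all its posteriors lie in $D$. One of them is $g_*p'_A$, which has $f_*p'_A$ as a quotient. This contradicts $F\cap D=\emptyset$.

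So each $\sigma[M]$ has a suitable plan. Taking quotients gives one for each member of $D$. Therefore $D=V$. ∎

**Proof of Corollary 12.** Compute $\mathfrak S$. The viable profiles on $\Omega$, if there are any, together form one operator. So an unbiased operator satisfying $\Gamma$ exists on $\Omega$ iff each non-empty subset is the first level of a viable profile.

If some shape has $w_1=\infty$ and a further entry $\infty$, this holds for every $\Omega$. Otherwise each shape bounds either the size of the first level or the number of remaining worlds. Then it fails for large $\Omega$ and subsets of half the size. This decides (a).

Statement (b) holds iff some shape has an entry $\infty$. For (c), add the postulate that no $k+1$ pairwise disjoint inputs are all in the scope, and apply (b). ∎

### E. Undecidability

We reduce from the following problem. Given a set $\mathcal F$ of binary $m\times m$ matrices, are there arbitrarily large square binary matrices that *avoid* $\mathcal F$, that is, have no contiguous submatrix in $\mathcal F$? This is undecidable by Berger (1966), using the standard coding of tiles by binary blocks.

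Two conventions apply below.

- The variables of a postulate range over pairwise disjoint non-empty sets. This restriction can be written into its hypothesis.
- For non-empty sets, $B\sqsubseteq C$ abbreviates $\bar B\notin\mathrm{Bel}(\Psi\circ(B\cup C))$. In all operators that we meet, a total preorder on the whole of $\Omega$ governs revision by non-empty inputs, and $\sqsubseteq$ compares ranks in that preorder.

Each reduction defines conditions $\mathrm{Link}(Y,X)$, implying $Y\sqsubset X$, and $\mathrm{Bit}(R,Y,X)$. A *chain* is a sequence in which consecutive members satisfy Link. For each $F\in\mathcal F$ we include this postulate:

> (T$_F$) If $R_0,\dots,R_m$ and $C_1,\dots,C_{m+1}$ are chains and $R_m\sqsubset C_1$, then the matrix of truth values $\big(\mathrm{Bit}(R_i,C_j,C_{j+1})\big)_{1\le i,j\le m}$ differs from $F$.

Suppose that these postulates hold and that some state has a chain of singletons $v_0,\dots,v_{2s+1}$. Then the matrix $\big(\mathrm{Bit}(v_i,v_{s+j},v_{s+j+1})\big)_{1\le i,j\le s}$ avoids $\mathcal F$. So in each reduction it suffices to give further postulates for which the following hold when $n\ge4$:

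- **(I)** Every operator of the class that satisfies the postulates on $n$ worlds has a state with a chain of $n-1$ singletons.
- **(II)** If an $n\times n$ matrix $\mu$ avoids $\mathcal F$, then some unbiased operator of the class satisfies all the postulates on $n$ worlds.

Since (I) does not assume unbiasedness, the reductions work with or without it.

**Proof of Theorem 13.** Let $\mathrm{Single}(B)$ abbreviate $B\in\mathrm{Bel}(\Psi\circ B\circ\Omega)$. Call $\Psi$ *inverted* if some $U$ belongs to $\mathrm{Bel}(\Psi)$ but not to $\mathrm{Bel}(\Psi\circ\Omega)$. We use this only in hypotheses, where $U$ becomes an additional unrestricted variable. The postulates are:

- (D1) $\emptyset\notin\mathrm{Bel}(\Psi)$ and $B\in\mathrm{Scp}(\Psi)$.
- (D2) If $\Psi$ is inverted or $\Omega\sqsubset X$, then not $X\simeq Y$.
- (D3) In $\Psi\circ B$, not both $X\sqsubset B$ and $Y\sqsubset B$.
- (D4) If $\Omega\sqsubset X\sqsubset Y$, then not $\mathrm{Single}(X\cup Y)$.
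- (D5) If $\Psi$ is inverted, $\mathrm{Single}(Y)$, $\mathrm{Single}(Z)$, $Z\in\mathrm{Bel}(\Psi\circ Y\circ\bar Y)$ and $Y\sqsubset X$, then $Y\sqsubset Z\sqsubset X$.

The conditions for (T$_F$) are:

- $\mathrm{Link}(Y,X)$: $\Omega\sqsubset Y\sqsubset X$, $\mathrm{Single}(Y)$, $\mathrm{Single}(X)$ and $X\in\mathrm{Bel}(\Psi\circ Y\circ\bar Y)$.
- $\mathrm{Bit}(R,Y,X)$: $X\in\mathrm{Bel}(\Psi\circ(R\cup Y)\circ\Omega)$.

All resulting postulates have two steps.

*(I)* If $w\notin S_\Psi$, then $\mathrm{Mod}(\Psi)=\mathrm{Mod}(\Psi\circ\{w\})=\{w\}$, by (1) and (D1). With faithfulness, this leaves two kinds of state. In the first kind, $S_\Psi=\Omega$ and $\mathrm{Mod}(\Psi)$ is the first level. In the second kind, $\mathrm{Mod}(\Psi)=\{w\}$ and $S_\Psi=\Omega\setminus\{w\}$. Here we append $w$ as a last level. In both kinds the preorder governs revision by non-empty inputs.

By (D3), $\Psi\circ\{w\}$ is never of the second kind. So its first level is $\{w\}$, and every singleton satisfies Single. By (D2), the order of $\Psi\circ\{w\}$ is linear.

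Revise such a state by the set of its second and third worlds. By (D4) the result $\Phi$ is inverted, and by (D2) its order is linear. Let $x$ directly follow $y$ in $\Phi$, and let $z$ be the second world of $\Phi\circ\{y\}$. If $z\ne x$, then (D5) puts $z$ strictly between $y$ and $x$, which is impossible. So $z=x$. Hence the worlds of $\Phi$ from the second on form a chain.

*(II)* Take as states of the first kind all total preorders in which every level after the first is a singleton. Take as states of the second kind all linear orders, with the last world believed and outside the domain. These states are faithful, and every consistent belief set occurs. Write $y^+$ for the sole world on the level after $y$, if there is one.

The empty input changes nothing. For $B\ne\emptyset$, let $K$ be the set of its most plausible worlds.

1. If $|K|=1$, $|B|\ge2$ and $B\neq\Omega$, move to a state of the second kind with $K$ last, a world of $\bar B$ first, and a world of $B\setminus K$ second. Suppose in particular that $B=\{u,y\}$, $1<r(u)<r(y)$, and $y^+$ exists. Then the first world is $y^+$ if $\mu(r(u),r(y))=1$, and a world of the old first level otherwise.
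2. In all other cases, move to a state of the first kind with first level $K$. If $B=\{y\}$ and $y^+$ exists, put $y^+$ second.

All remaining choices are arbitrary. This is a DL operator, and (D1)–(D3) are immediate.

Single fails exactly in case 1, which gives (D4). It also follows that a set $B\ne\Omega$ satisfying Single is a singleton whenever the order is linear or $\Omega\sqsubset B$. Inverted states are linear, so the hypothesis of (D5) forces $Y=\{y\}$ and $Z=\{y^+\}$. This gives (D5).

Likewise, $\mathrm{Link}(Y,X)$ forces $Y=\{y\}$ and $X=\{y^+\}$. Under the hypothesis of (T$_F$), therefore, $\mathrm{Bit}(R_i,C_j,C_{j+1})$ has the value $\mu(r(R_i),r(C_j))$. These values form a contiguous submatrix of $\mu$, so (T$_F$) holds. ∎

**Proof of Theorem 14.** Define three two-step conditions:

- $\mathrm{Link}(Y,X)$: $\Omega\sqsubset Y\sqsubset X$, and $X\sqsubset Y$ in $\Psi\circ\bar Y$.
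- $\mathrm{Second}(X,Z)$: $\Omega\sqsubset X\sqsubset Z$, and $Z\sqsubset\overline{X\cup Z}$ in $\Psi\circ(X\cup Z)$.
- $\mathrm{Bit}(R,Y,X)$: $X\sqsubset Y$ in $\Psi\circ(R\cup X)$.

Besides (T$_F$) we use these three-step postulates:

- (G1) If $\Omega\simeq X\sqsubset Z\sqsubset B$, then $\mathrm{Second}(X,Z)$ holds in $\Psi\circ B$.
- (G2) If $\Omega\simeq Y$, $\mathrm{Second}(X,Z)$ and $X\sqsubset B$, then $\mathrm{Link}(Y,X)$ holds in $\Psi\circ B$.
- (G3) If $\mathrm{Link}(Y,X)$ and $X\sqsubset B$, then $\mathrm{Link}(Y,X)$ holds in $\Psi\circ B$.

*(I)* By (CR9), revision by a singleton moves its world to the front and changes nothing else. Revising by all singletons in turn gives a state $\Psi_0$ with a linear order. Obtain $\Psi_{t+1}$ by revising $\Psi_t$ by its last world, and write $w_1,\dots,w_n$ for the order of the current state.

By (G1), $\mathrm{Second}(w_2,w_3)$ holds for $t\ge1$. By (G2), $\mathrm{Link}(w_2,w_3)$ holds for $t\ge2$. By (G3), a link that does not involve the last world moves back one position at each step. So $\mathrm{Link}(w_i,w_{i+1})$ holds in $\Psi_t$ for $2\le i\le\min(t,n-1)$, and $\Psi_n$ has the required chain.

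*(II)* The states are all total preorders. The empty input changes nothing. For $A\ne\emptyset$ with $i=r(A)$, order the worlds by the following scores. The most plausible worlds of $A$ get $0$, every other $x\in A$ gets $3r(x)$, and $y\notin A$ gets $3r(y)+2+2\delta$, where
$$\delta=\begin{cases}1&\text{if }i=1,\\ 2n&\text{if }i=2,\\ \mu(i,r(y))&\text{if }i\ge3.\end{cases}$$
On each of $A$ and $\bar A$, the score is a strictly increasing function of the rank. Moreover, $x\in A$ scores less than $y\notin A$ whenever $r(x)\le r(y)$. So this is an unbiased DP operator.

Consider $x\in A$ and $y\notin A$ with $r(x)>i$ and $r(x)>r(y)$. Then $x$ overtakes $y$ iff either $i=2$, or $\delta=1$ and $r(x)=r(y)+1$. Consequently:

- $\mathrm{Link}(Y,X)$ holds iff $2\le r(Y)=r(X)-1$.
- $\mathrm{Second}(X,Z)$ holds iff $2=r(X)<r(Z)$.
- Under the hypothesis of (T$_F$), the sets $R_1,\dots,R_m$ have rank at least $3$. So the matrix in (T$_F$) is the contiguous submatrix of $\mu$ with rows $r(R_1),\dots,r(R_m)$ and columns $r(C_1),\dots,r(C_m)$.

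The last item gives (T$_F$).

The hypotheses of (G1)–(G3) all imply $i=r(B)\ge3$. After revision by $B$, the old levels $1,\dots,i-1$ have scores at most $3i+1$. All other worlds, apart from the most plausible ones of $B$, have scores at least $3i+2$. So the rank of a set that is disjoint from $B$ and has rank below $i$ rises by exactly one. With the first two items, this gives (G1)–(G3).

For CL operators, add the two-step postulates that define DP plans. ∎
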